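\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\bR}{\mathbb R}
\newcommand{\Lone}{\mathscr L^1}
\newcommand{\An}{\overline{A_n}}
\newcommand{\ps}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{A Strong Law of Large Numbers for Random\\ Monotone Operators with a Non-Maximal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
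\maketitle

\begin{abstract}
Salim's strong law of large numbers for random monotone operators assumes that the Aumann mean and the empirical means are maximal. The first assumption already fails for a random linear constraint on the real line.

We prove a strong law without these assumptions, on a separable Hilbert space and for ergodic samples. The limit is an extension of the Aumann mean. As soon as the Aumann mean has a nonempty graph, maximality of this extension is necessary and sufficient for the convergence of all approximate empirical resolvents. We derive this maximality from first moment conditions. For i.i.d.\ samples in $\bR^d$, the empirical means converge to an operator with full-dimensional domain if and only if there are integrable selections at $d+1$ affinely independent points. An application to empirical risk minimization with random constraints is given.
\end{abstract}

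\section{Introduction}

Convex programs, saddle point problems and monotone variational inequalities can be written as inclusions for a maximal monotone operator~\cite{BC}. When the problem depends on data, the operator is random~\cite{Att,BH}, and one solves the inclusion for an average $\An=\frac1n\sum_{k=1}^nA(\xi_k)$ of observed operators.

Salim~\cite{Sal} proved that, for i.i.d.\ data, $\An$ converges almost surely to the Aumann mean $\cA$, provided that $\cA$ and all the $\An$ are maximal. The assumption on $\cA$ is not a moment condition, and it excludes very simple models. Let $A(s)$ be the normal cone to $(-\infty,s]$, with $s$ uniform on $(0,1)$. The graph of $\cA$ is $(-\infty,0]\times\{0\}$, so neither $\cA$ nor its closure is maximal. Still, $\An$ converges to the normal cone to $(-\infty,0]$. One would like to know what the limit is in general, and when it exists.

Pischke~\cite{Pis} recently extended Salim's theorem to a class of Hadamard spaces, keeping the counterpart of the assumption on $\cA$. Areces, Duchi and Sommers~\cite{ADS} study sampled inclusions under the assumption that $\cA$ plus the normal cone to a deterministic set is maximal. The graphical laws of Norkin and Wets~\cite{NW} and Le~\cite{Le} need no monotonicity, but they need integrably bounded values, which rules out normal cones. For subdifferentials, the question is answered by epigraphical laws such as that of King and Wets~\cite{KW}. These depend on the existence of a potential. We shall see that their conclusion fails for operators that are cyclically monotone only up to a given finite order.

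In this note we define an extended mean $\cE\supset\cA$ and show that it describes exactly where approximate empirical resolvents converge (Theorem~\ref{th}). We then show that $\cE$ is maximal under moment conditions which do not make $\cA$ maximal (Propositions~\ref{p:comp} and~\ref{p:int}). In finite dimension, this leads to a necessary and sufficient condition of Kolmogorov's type (Proposition~\ref{p:fin}).

Section~\ref{s:back} introduces the extended mean. Section~\ref{s:main} states the theorem and discusses the maximality of $\cE$. The theorem is proved in Section~\ref{s:proof} and applied to empirical risk minimization in Section~\ref{s:erm}. Section~\ref{s:ccl} concludes.

\section{Background}\label{s:back}

\subsection{Maximal monotone operators}

Standard facts are taken from~\cite{BC}. Let $H$ be a real separable Hilbert space. For a monotone operator $\sA$ on $H$, we write $G(\sA)$ for its graph, $Z(\sA)$ for its set of zeros and $J_\sA=(I+\sA)^{-1}$ for its resolvent. By Minty's theorem, $\sA$ is maximal if and only if $\dom J_\sA=H$. In that case the Yosida approximations $\sA_\gamma=(I-J_{\gamma\sA})/\gamma$, $\gamma>0$, are monotone and Lipschitz. Convergence of maximal monotone operators always means R-convergence, that is, pointwise norm convergence of the resolvents. For any $D\subset H$, set $N_D(u)=\{\nu:\ps{\nu,v-u}\le0\ \forall v\in D\}$ if $u\in D$, and $N_D(u)=\emptyset$ otherwise.

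A finite sum of maximal monotone operators is maximal if the domain of one of them contains a point interior to all the other domains. If $\sA$ is maximal, then $\overline{\dom\sA}$ is convex. If moreover the convex hull of $\dom\sA$ has an interior point, then $\inter\dom\sA=\inter\overline{\dom\sA}$~\cite{Roc69}.

The \emph{gap} of a maximal monotone operator $\sA$ is
\[
g_\sA(y,z)=\sup_{(u,w)\in G(\sA)}\ps{y-u,w-z}.
\]
It is nonnegative and vanishes exactly on $G(\sA)$. The function $g_\sA(y,z)+\ps{y,z}$ is Fitzpatrick's function~\cite{Fit}. It is convex and lower semicontinuous, so for $t\in(0,1)$,
\begin{equation}\label{e:conv}
g_\sA\big((1-t)(y,z)+t(y',z')\big)\le(1-t)g_\sA(y,z)+tg_\sA(y',z')+t(1-t)\ps{y-y',z-z'}.
\end{equation}
The \emph{lift} of $(u,w)$ is $(u,w,\ps{u,w})$. Let $\widehat G(\sA)$ be the convex hull of the lifts of the points of $G(\sA)$. Then
\begin{equation}\label{e:lift}
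g_\sA(y,z)+\ps{y,z}=\sup_{(u,w,c)\in\widehat G(\sA)}\big[\ps{y,w}+\ps{u,z}-c\big].
\end{equation}
We shall also use the identity
\begin{equation}\label{e:id}
\tfrac12\|u+w-x\|^2+\tfrac12\|y+z-x\|^2=\ps{u-y,w-z}+\tfrac12\|u+z-x\|^2+\tfrac12\|y+w-x\|^2 .
\end{equation}

The operator $\sA$ is \emph{$m$-cyclically monotone} if $\sum_{i=1}^m\ps{w_i,u_i-u_{i+1}}\ge0$ whenever $(u_i,w_i)\in G(\sA)$ and $u_{m+1}=u_1$. It is \emph{$\sigma$-angle-bounded}~\cite{BB} if
\[
g_\sA(y,z')\le\sigma\ps{y-y',z-z'}\qquad\text{for all }(y,z),(y',z')\in G(\sA).
\]
The case $\sigma=1$ is $3$-cyclic monotonicity, and includes all subdifferentials.

\subsection{Random monotone operators}

Let $(\Xi,\mathscr G,\mu)$ be a complete probability space. Let $\Lone$ be the space of integrable maps $\Xi\to H$, and write $E\phi=\int\phi\,d\mu$. A \emph{random monotone operator} is a family $(A(s))_{s\in\Xi}$ of maximal monotone operators such that $s\mapsto J_{A(s)}(x)$ is measurable for each $x$. We write $A(s,x)=A(s)(x)$, $g_s=g_{A(s)}$ and $C(s)=\overline{\dom A(s)}$.

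The maps $s\mapsto J_{\gamma A(s)}(x)$ are then measurable~\cite{Att}. Letting $\gamma\to0$, so are the projection of $x$ on $C(s)$ and, where it exists, the least norm element of $A(s,x)$. As $x$ runs through a countable dense set, the points $(J_{A(s)}(x),x-J_{A(s)}(x))$ are dense in $G(A(s))$. Hence $g_s(y,z)$ is jointly measurable in $(s,y,z)$. The \emph{Aumann mean} of $A$ is the monotone operator
\[
\cA(y)=\{E\varphi:\ \varphi\in\Lone,\ \varphi(s)\in A(s,y)\text{ a.e.}\}.
\]

\subsubsection{Extended mean operator}

We call $(y,\varphi)\in H\times\Lone$ a \emph{test pair} if
\[
\delta(y,\varphi):=\int g_s(y,\varphi(s))\,d\mu(s)<\infty .
\]

\begin{definition}\label{d:E}
The \emph{extended mean} $\cE$ of $A$ is defined as follows: $w\in\cE(u)$ if there are test pairs $(y_j,\varphi_j)$ with $y_j\to u$, $E\varphi_j\to w$ and $\delta(y_j,\varphi_j)\to0$.
\end{definition}

The graph of $\cE$ is closed and contains that of $\cA$. The definition is modelled on two constructions for a pair of operators: the extended sum of Revalski and Th\'era~\cite{RT}, and the partial inf-convolution of Fitzpatrick functions~\cite{Pen,SZ2}. Set
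\[
Q_x(y,\varphi)=\delta(y,\varphi)+\tfrac12\|y+E\varphi-x\|^2,\qquad\Delta(x)=\inf_{\text{test pairs}}Q_x\in[0,\infty].
\]
The next lemma adapts a minimization argument from~\cite{BS,SZ1}.

\begin{lemma}\label{l:E}
\begin{enumerate}[(a)]
\item If $w\in\cE(u)$, then $\delta(y,\varphi)+\ps{u-y,w-E\varphi}\ge0$ for every test pair. In particular, $\cE$ is monotone.
\item $x\in\dom J_\cE$ if and only if $\Delta(x)=0$.
\item If test pairs exist and $\cE$ is not maximal, there are $u,w\in H$ and $\eta>0$ such that
\begin{equation}\label{e:star}
\delta(y,\varphi)+\ps{u-y,w-E\varphi}\ge\eta\qquad\text{for every test pair.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $(y_j,\varphi_j)$ as in Definition~\ref{d:E}. Integrating~\eqref{e:conv} gives
\[
0\le(1-t)\delta(y_j,\varphi_j)+t\delta(y,\varphi)+t(1-t)\ps{y_j-y,E\varphi_j-E\varphi}.
\]
Let $j\to\infty$, divide by $t$ and let $t\to0$.

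(b) If $x\in\dom J_\cE$, then $\Delta(x)=0$ by definition. For test pairs $a=(y,\varphi)$ and $a'=(y',\varphi')$, inequality~\eqref{e:conv} gives
\begin{equation}\label{e:sc}
\Delta(x)\le(1-t)Q_x(a')+tQ_x(a)-\tfrac{t(1-t)}2\big(\|y-y'\|^2+\|E\varphi-E\varphi'\|^2\big).
\end{equation}
So if $\Delta(x)<\infty$ and $(y_j,\varphi_j)$ is a minimizing sequence, then $(y_j,E\varphi_j)$ is Cauchy. Call its limit $(y_*,z_*)$. If $\Delta(x)=0$, then $z_*\in\cE(y_*)$ and $y_*+z_*=x$.

(c) By (b) there is $x$ with $0<\Delta(x)<\infty$. In~\eqref{e:sc}, take $a'=(y_j,\varphi_j)$, let $j\to\infty$, and then divide by $t$ and let $t\to0$. We get
\[
Q_x(y,\varphi)\ge\Delta(x)+\tfrac12\|y-y_*\|^2+\tfrac12\|E\varphi-z_*\|^2 .
\]
By~\eqref{e:id}, this implies~\eqref{e:star} with $u=x-z_*$, $w=x-y_*$ and $\eta=\Delta(x)$.
\end{proof}

\subsubsection{Empirical means and approximate resolvents}

From now on $(\xi_n)$ is a stationary ergodic sequence in $(\Xi,\mathscr G)$ with marginal law $\mu$, for instance an i.i.d.\ sequence. Put $E_n\phi=\frac1n\sum_{k=1}^n\phi(\xi_k)$. By the ergodic theorem~\cite[Chap.~4]{Kre}, $E_n\phi\to E\phi$ almost surely (a.s.) for every integrable $\phi$ with values in a separable Hilbert space.

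Let $\cE_n$ be the extended mean of $k\mapsto A(\xi_k)$ under the uniform law on $\{1,\dots,n\}$. It is a monotone extension of $\An=\frac1n\sum_{k=1}^nA(\xi_k)$, so $\cE_n=\An$ whenever $\An$ is maximal.

If $\An$ is not maximal, $J_{\An}(x)$ may not exist. We therefore allow each observation its own copy of the unknown, as splitting methods do. For $p=(u,w,c)\in H\times H\times\bR$, define the residual
\[
r_x(p)=c-\ps{u,w}+\tfrac12\|u+w-x\|^2 .
\]
It is a continuous convex function of $p$.

\begin{definition}\label{d:app}
Fix a realization of $(\xi_n)$. A sequence $(\bar u_n)$ is an \emph{approximate resolvent at $x$} if there are $p_{n,k}=(u_{n,k},w_{n,k},c_{n,k})\in\widehat G(A(\xi_k))$, $1\le k\le n$, whose averages $\bar p_n=(\bar u_n,\bar w_n,\bar c_n)$ over $k$ satisfy
\[
\sup_{n,k}\|u_{n,k}-\bar u_n\|<\infty,\qquad\frac1n\sum_{k=1}^n\|u_{n,k}-\bar u_n\|^2\to0,\qquad\limsup_nr_x(\bar p_n)\le0 .
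\]
\end{definition}

When the points $J_{\An}(x)$ exist, they form an approximate resolvent, with $u_{n,k}=\bar u_n$ and zero residual. For subdifferentials and lifts of graph points, $r_x(\bar p_n)$ is the primal value minus the dual value of the empirical proximal problem. The definition thus asks for asymptotic feasibility and asymptotic optimality, in the spirit of Levitin and Polyak~\cite{LP}.

\section{Main result}\label{s:main}

\begin{theorem}[Strong law for the extended mean]\label{th}
Let $A$ be any random monotone operator. The following statements hold on a single event of probability one.
\begin{enumerate}[(i)]
\item For every $x\in\dom J_\cE$, every approximate resolvent at $x$ converges in norm to $J_\cE(x)$.
\item Assume that $\cE$ is maximal. For every positive sequence $\gamma_n\to0$, the maximal monotone operators $\frac1n\sum_{k=1}^nA(\xi_k)_{\gamma_n}$ converge to $\cE$. If the $\cE_n$ are maximal, then $\cE_n\to\cE$. In particular, if the $\An$ are maximal, then
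\[
\An\longrightarrow\cE .
\]
\item Assume that $\dom\cA\ne\emptyset$. Then approximate resolvents exist at every $x\in H$, and at every $x\notin\dom J_\cE$ one of them diverges. Hence all approximate resolvents converge if and only if $\cE$ is maximal.
\end{enumerate}
\end{theorem}

If $\cA$ is maximal, then $\cE=\cA$ by monotonicity, and (ii) contains the strong law of~\cite{Sal}. The same argument applies if only the closure of $\cA$ is maximal. We now show that $\cE$ is maximal much more often. The first criterion uses only pointwise first moments, with no envelope and no constraint qualification.

\begin{proposition}\label{p:comp}
Let $f:\Xi\times H\to(-\infty,\infty]$ be jointly measurable, with $f(s,\cdot)$ proper, convex and lower semicontinuous. Assume that $f(s,\cdot)\ge\ps{\psi_0(s),\cdot}-\kappa(s)$ with $\psi_0,\kappa$ integrable, and that $F=\int f(s,\cdot)\,d\mu(s)$ is not identically $+\infty$. Suppose that
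\[
A(s)=\partial f(s,\cdot)+T(s),
\]
where the $T(s)$ are monotone and their Aumann mean $\cT$ satisfies $\dom F\subset\dom\cT$. Then $\cE$ is maximal, and $w\in\cE(u)$ if and only if
\begin{equation}\label{e:minty}
F(u)\le F(v)+\ps{b-w,v-u}\qquad\text{for all }v\in\dom F,\ b\in\cT(v).
\end{equation}
In particular, $\cE=\partial F+\cT$ whenever the latter is maximal.
\end{proposition}

\begin{proof}
Let $v\in\dom F$ and $b=E\tau$, where $\tau$ is an integrable selection of $T(\cdot,v)$. For $\psi\in\Lone$, the monotonicity of $T(s)$ and the subgradient inequality give
\[
g_s(v,\psi(s)+\tau(s))\le f(s,v)+f^*(s,\psi(s))-\ps{v,\psi(s)} .
\]
In particular, $(v,\psi_0+\tau)$ is a test pair. Since $f^*(s,\psi_0(s))\le\kappa(s)$, Rockafellar's conjugacy theorem for integral functionals~\cite{Roc71} gives $F(u)=\sup_{\psi\in\Lone}E[\ps{u,\psi}-f^*(\cdot,\psi)]$ for every $u$. Therefore, for all $u,w\in H$,
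\begin{equation}\label{e:inf}
\inf_{\varphi\in\Lone}\big[\delta(v,\varphi)+\ps{u-v,w-E\varphi}\big]\le F(v)-F(u)+\ps{b-w,v-u}.
\end{equation}
If~\eqref{e:star} held, then~\eqref{e:inf} would force $F(u)<\infty$, and the choice $v=u$ would give $\eta\le0$. So $\cE$ is maximal.

By Lemma~\ref{l:E}(a) and~\eqref{e:inf}, the points of $G(\cE)$ satisfy~\eqref{e:minty}. So do the points of $G(\partial F+\cT)$. If $(u,w)$ and $(u',w')$ satisfy~\eqref{e:minty}, then $u,u'\in\dom F$, and adding the two inequalities at $v=(u+u')/2$ gives $\ps{u-u',w-w'}\ge0$. Thus~\eqref{e:minty} defines a monotone extension of $\cE$, which must equal $\cE$.
\end{proof}

The case $T=0$ gives the limit $\partial F$ known from epigraphical laws~\cite{KW}. Another case is $T=A$, with $f(s,\cdot)$ the indicator function of $C(s)$. It shows that $\cE$ is maximal whenever $\dom\cA=\{v:v\in C(s)\text{ a.e.}\}\ne\emptyset$.

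The second criterion asks for integrability only near one point, or only at one point.

\begin{proposition}\label{p:int}
Let $y_0\in\dom\cA$ satisfy $y_0\in\inter\dom A(s)$ for a.e.\ $s$. Assume one of the following.
\begin{enumerate}[(a)]
\item There are $\rho>0$ and an integrable $\kappa$ such that, for a.e.\ $s$ and all $v$ with $\|v-y_0\|\le\rho$, the set $A(s,v)$ contains a point of norm at most $\kappa(s)$.
\item There is $\sigma>0$ such that a.e.\ $A(s)$ is $\sigma$-angle-bounded.
\end{enumerate}
Then $\cE$ is maximal, and a.s.\ the $\An$ are maximal and converge to $\cE$. In case (a),
\[
\cE=\cA+N_{\dom\cA}.
\]
\end{proposition}

\begin{proof}
The $\An$ are a.s.\ maximal because $y_0$ is a common interior point of the domains, as noted in~\cite{Sal}. By Theorem~\ref{th}, only the claims on $\cE$ remain. Translating the variable and subtracting an integrable selection, we may assume that $y_0=0$ and $0\in A(s,0)$ a.e. In case (a), testing the gap on the ball of radius $\rho$ gives
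\begin{equation}\label{e:coer}
\rho\|z\|\le g_s(y,z)+\ps{y,z}+\kappa(s)(\|y\|+\rho)\qquad\text{for all }y,z\in H .
\end{equation}
Suppose that $\cE$ is not maximal, and take $u,w,\eta$ as in~\eqref{e:star}.

\emph{Step 1: $u\in C(s)$ a.e.} Let $u-\nu(s)$ be the projection of $u$ on $C(s)$, so that $\|\nu\|\le\|u\|$. Since $\ps{v,b}\ge0$ for $(v,b)\in G(A(s))$, we have $g_s(0,m\nu)\le m\ps{u-\nu,\nu}$ for every $m>0$. Then~\eqref{e:star} gives $\eta\le\ps{u,w}-mE\|\nu\|^2$ for all $m$. Hence $\nu=0$ a.e.

It follows that, for a.e.\ $s$, $tu\in\inter C(s)\subset\dom A(s)$ for $0<t<1$. Let $\varphi_t(s)$ be the least norm element of $A(s,tu)$. Put $\alpha_t=\ps{u,\varphi_t}\ge0$, and let $\chi_{t,m}=\mathbf 1_{\{\|\varphi_t\|\le m\}}$.

\emph{Step 2: there is a test pair $(au,\psi)$ with $0<a<1$.} In case (a), take $a\|u\|\le\rho$ and $\psi=\varphi_a$. In case (b), we have
\begin{equation}\label{e:ang}
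g_s(0,\varphi_t)\le\sigma t\alpha_t,\qquad g_s(tu,0)\le\sigma t\alpha_t .
\end{equation}
Take $\sigma a<1$. Applied to $(0,\chi_{a,m}\varphi_a)$, inequality~\eqref{e:star} gives $(1-\sigma a)E[\chi_{a,m}\alpha_a]\le\ps{u,w}$ for all $m$. So $\alpha_a$ is integrable, and $(au,0)$ is a test pair by~\eqref{e:ang}.

\emph{Step 3: $\alpha_t$ is integrable for $a<t<1$.} Let $\theta=a/t$. Applying~\eqref{e:conv} to $(0,0)$ and $(tu,\varphi_t)$ gives $g_s(au,\theta\varphi_t)\le\theta(t-a)\alpha_t$. Use~\eqref{e:star} with $y=au$ and $\varphi=\chi_{t,m}\theta\varphi_t+(1-\chi_{t,m})\psi$. The coefficient of $E[\chi_{t,m}\alpha_t]$ is $\theta(t-a)-\theta(1-a)$, so
\[
\theta(1-t)E[\chi_{t,m}\alpha_t]\le\delta(au,\psi)+\|u\|\big(\|w\|+E\|\psi\|\big).
\]
Let $m\to\infty$.

\emph{Step 4: contradiction.} Let $a<t<1$. In case (a), $\varphi_t$ is integrable by~\eqref{e:coer}, and $\delta(tu,\varphi_t)=0$. In case (b), $\delta(tu,\chi_{t,m}\varphi_t)\to0$ as $m\to\infty$ by~\eqref{e:ang}. In both cases~\eqref{e:star} yields
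\[
\eta\le(1-t)\big(\ps{u,w}-E\alpha_t\big)\le(1-t)\ps{u,w},
\]
which is false for $t$ close to $1$. So $\cE$ is maximal.

\emph{Step 5: the formula in case (a).} Now let $w\in\cE(u)$, with $(y_j,\varphi_j)$ as in Definition~\ref{d:E}. By~\eqref{e:coer}, $\sup_jE\|\varphi_j\|<\infty$. By Koml\'os' theorem in Hilbert spaces~\cite{Gar}, such a sequence has a subsequence whose Ces\`aro means converge a.e.\ in norm to some $\varphi\in\Lone$. The function $\delta(y,\varphi)+\ps{y,E\varphi}$ is convex, so the Ces\`aro means of the corresponding test pairs still satisfy Definition~\ref{d:E}. We may thus assume that $\varphi_j\to\varphi$ a.e.

Fatou's lemma gives $\delta(u,\varphi)=0$, so $E\varphi\in\cA(u)$. Let $v\in\dom\cA$, and let $\psi$ be an integrable selection of $A(\cdot,v)$. Fatou's lemma for the nonnegative functions $g_s(y_j,\varphi_j)+\ps{y_j-v,\varphi_j-\psi}$ gives
\[
\ps{u-v,E\varphi-E\psi}\le\ps{u-v,w-E\psi}.
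\]
Hence $w-E\varphi\in N_{\dom\cA}(u)$. The monotone operator $\cA+N_{\dom\cA}$ therefore extends $\cE$, and equals it.
\end{proof}

In finite dimension, we obtain a converse for the exact empirical means.

\begin{proposition}\label{p:fin}
Let $H=\bR^d$ and let $(\xi_n)$ be i.i.d. If $\dom\cA$ contains $d+1$ affinely independent points, then a.s.\ the $\An$ are maximal and converge to $\cA+N_{\dom\cA}$, whose domain has nonempty interior. Otherwise, a.s., $(\An)$ does not converge to any maximal monotone operator whose domain has nonempty interior.
\end{proposition}

\begin{proof}
Let $\sA$ be maximal monotone and $(v_i,b_i)\in G(\sA)$ for $0\le i\le d$. Suppose that the simplex $\Sigma$ with vertices $v_i$ contains the ball $B(y_0,2\rho)$. Every $v\in B(y_0,\rho)$ then lies in $\dom\sA$, and every $b\in\sA(v)$ satisfies
\begin{equation}\label{e:simplex}
\rho\|b\|\le\max_i\ps{b,v_i-v}\le\max_i\ps{b_i,v_i-v}\le\operatorname{diam}(\Sigma)\max_i\|b_i\| .
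\end{equation}
Applied to $A(s)$, this reduces the first claim to Proposition~\ref{p:int}(a).

Next, fix $v\notin\dom\cA$. If $A(s,v)$ is empty with positive probability, then a.s.\ $\An(v)$ is eventually empty. If not, the least norm selection $\varphi$ of $A(\cdot,v)$ is not integrable. By the Borel--Cantelli lemma, $\|\varphi(\xi_n)\|/n$ is then a.s.\ unbounded, and so is $E_n\varphi\in\An(v)$.

Take a realization for which these conclusions hold at all rational $v\notin\dom\cA$. Suppose that $\An\to\sB$ with $\inter\dom\sB\neq\emptyset$. Choose $(v_i,b_i)\in G(\sB)$ with $v_0,\dots,v_d$ affinely independent. These points are limits of points of $G(\An)$. By~\eqref{e:simplex}, there is a ball on which, for large $n$, the $\An$ have nonempty and uniformly bounded values. All rational points of this ball belong to $\dom\cA$, which therefore contains $d+1$ affinely independent points.
\end{proof}

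We end with the role of the hypotheses, for i.i.d.\ samples. Let $S$ be the rotation of $\bR^2$ by $\pi/2$, and let $A(s)=sS$ for $s\in\bR$. Then $0\in\dom\cA$ and $\dom A(s)=\bR^2$.
\begin{itemize}
\item If $\mu$ is a Cauchy law, then $\An$ has the same nondegenerate law for all $n$, so it diverges a.s.\ by the Hewitt--Savage law. Thus (a) and (b) cannot both be dropped from Proposition~\ref{p:int}.
\item If $s\ge0$ has infinite mean, then $\An\to N_{\{0\}}$ a.s. However $G(\cE)=\{(0,0)\}$, since $g_s=+\infty$ off the graph. Thus the converse in Theorem~\ref{th}(iii) would be false for exact resolvents alone.
\end{itemize}

For subdifferentials, Proposition~\ref{p:comp} needs no interior point. One might expect the same in Proposition~\ref{p:int}(b). This is false, even under cyclic monotonicity of arbitrarily high order.

\begin{proposition}\label{p:cex}
For every $m\ge3$ there is a random monotone operator on $\bR^2$ such that every $A(s)$ is $m$-cyclically monotone, $0\in A(s,0)$, and every $\An$ is maximal, but $(\An)$ diverges a.s.\ for i.i.d.\ samples.
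\end{proposition}

\begin{proof}
Let $K=m^3$ and $B(a,t)=(Ka,-a^2/t)$ for $t>0$. For a cycle of $m$ points $x_i=(a_i,t_i)$,
\[
\sum_i\ps{B(x_i),x_i-x_{i+1}}=\frac K2\sum_i(a_i-a_{i+1})^2+\sum_ia_i^2\Big(\frac{t_{i+1}}{t_i}-1\Big).
\]
By the arithmetic-geometric mean inequality, the last sum is at least $m(\prod a_i^2)^{1/m}-\sum a_i^2$. Kober's inequality~\cite{Kob} states that
\[
\sum_ia_i^2-m\Big(\prod_ia_i^2\Big)^{1/m}\le\sum_{i<j}(|a_i|-|a_j|)^2 ,
\]
and the right side is at most $\frac{m^3}2\sum_i(a_i-a_{i+1})^2$. So $B$ is $m$-cyclically monotone, and so is the operator $\sB$ whose graph is the closure of $G(B)$.

Taking $a^2=\lambda t$ and $t\to0$ shows that $(0,-\lambda)\in\sB(0,0)$ for all $\lambda\ge0$. The range of $I+B$ contains every point not of the form $(0,-\lambda)$, because $t\mapsto t-a^2/t$ is onto $\bR$ for $a\ne0$. Hence $\sB$ is maximal.

Let $\mu(\{j\})=\varepsilon_j=2^{-j}$ for $j\ge1$, and set $A(j)=\sB+N_{D_j}$, where
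\[
D_j=\{(a,t):t\le\varepsilon_j\}\ \ (j\text{ even}),\qquad D_j=\{(a,t):t\le\varepsilon_ja\}\ \ (j\text{ odd}).
\]
For small $t>0$, the point $(1,t)$ is interior to $\dom\sB$ and to any given finite number of the $D_j$. So all the $A(j)$ and $\An$ are maximal. Each $A(j)$ is $m$-cyclically monotone and $0\in A(j,0)$.

Let $x=(K+1,0)$ and $P_j=a_j(1,\varepsilon_j)$, where $a_j=1$ for even $j$, and $a_j=(K+1)/(K+\varepsilon_j^2)\in[1,2]$ for odd $j$. Then $P_j$ belongs to $D_i$ for all $i\le j$, and lies on the boundary of $D_j$. Moreover,
\[
x-P_j-B(P_j)=a_j(\varepsilon_j^{-1}-\varepsilon_j)\,\nu_j\in N_{D_j}(P_j),
\]
with $\nu_j=(0,1)$ for even $j$ and $\nu_j=(-\varepsilon_j,1)$ for odd $j$. Therefore $J_{\An}(x)=P_j$ with $j=\max_{k\le n}\xi_k$. The successive jumps of this maximum are i.i.d.\ geometric variables, so a.s.\ it takes infinitely many values of each parity. Hence $J_{\An}(x)$ has the two cluster points $(1,0)$ and $(1+1/K,0)$.
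\end{proof}

\section{Proof of the main result}\label{s:proof}

The triples $(y,E\varphi,\delta(y,\varphi))$ associated with test pairs form a subset of the separable space $H\times H\times\bR$. Fix a countable family $\cD$ of test pairs whose triples are dense in this subset. If $\dom\cA\ne\emptyset$, fix also $y_0\in\dom\cA$ and an integrable selection $\varphi_0$ of $A(\cdot,y_0)$. Put $z_0=E\varphi_0$ and add $(y_0,\varphi_0)$ to $\cD$.

For $(y,\varphi)\in\cD$ and integers $m\ge1$, write
\[
g(s)=g_s(y,\varphi(s)),\qquad\tau_m=(2\|\varphi\|+g)\mathbf 1_{\{\|\varphi\|>m\}} .
\]
Note that $E\tau_m\to0$. We work on the event of probability one where $E_n\phi\to E\phi$ for all these countably many functions $\phi=\varphi,g,\tau_m$.

The first lemma extends the argument of~\cite{Sal} from exact selections to test pairs.

\begin{lemma}\label{l:cv}
Let $x\in H$ and let $p_n=(u_n,w_n,c_n)$ satisfy $\limsup_nr_x(p_n)\le-\eta$ for some $\eta\ge0$. Assume that for every $(y,\varphi)\in\cD$ there is a sequence $z_n\to E\varphi$ such that
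\begin{equation}\label{e:hyp}
\liminf_n\big[c_n-\ps{u_n,w_n}+\ps{u_n-y,w_n-z_n}\big]\ge-\delta(y,\varphi).
\end{equation}
Then, for every $(y,\varphi)\in\cD$,
\begin{equation}\label{e:bd}
\limsup_n\tfrac12\|u_n+E\varphi-x\|^2\le Q_x(y,\varphi)-\eta .
\end{equation}
If $x\in\dom J_\cE$, then $u_n\to J_\cE(x)$. Moreover, \eqref{e:hyp} holds for the averages $\bar p_n$ of Definition~\ref{d:app}.
\end{lemma}

\begin{proof}
Let $b_n$ be the bracket in~\eqref{e:hyp}. By~\eqref{e:id},
\[
\tfrac12\|u_n+z_n-x\|^2\le r_x(p_n)-b_n+\tfrac12\|y+z_n-x\|^2,
\]
which gives~\eqref{e:bd}. If $u=J_\cE(x)$, let $(y,E\varphi,\delta(y,\varphi))$ tend to $(u,x-u,0)$ within $\cD$. We get $u_n\to u$.

For the last claim, take $z_n=E_n\varphi$. Apply~\eqref{e:lift} to each $p_{n,k}$, with $z=\varphi(\xi_k)$, and average over $k$:
\[
b_n\ge-E_ng+\frac1n\sum_{k=1}^n\ps{u_{n,k}-\bar u_n,\varphi(\xi_k)}.
\]
With $M=\sup_{n,k}\|u_{n,k}-\bar u_n\|$, the last term is bounded in absolute value by
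\[
m\Big(\frac1n\sum_{k=1}^n\|u_{n,k}-\bar u_n\|^2\Big)^{1/2}+ME_n\tau_m .
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

The converse rests on a duality between test pairs and selections of the lifted graphs. Let $\cP_R$ be the convex set of integrable maps $p=(u,w,c):\Xi\to H\times H\times\bR$ such that $p(s)\in\widehat G(A(s))$ and $\|u(s)\|\le R$ a.e. Put $V(p)=E\|u-Eu\|^2$.

We use Fenchel's theorem in the following form~\cite[Theorem~1.12]{Bre}. If $\theta$ and $q$ are proper convex functions on a Hilbert space, and $q$ is finite and continuous at a point of $\dom\theta$, then $-\inf(\theta+q)=\min_\zeta[\theta^*(\zeta)+q^*(-\zeta)]$.

\begin{lemma}\label{l:dual}
Assume that $\dom\cA\ne\emptyset$, and let $x\in H$. There are an integer $R$ and maps $p^j\in\cP_R$, $j\ge1$, such that $V(p^j)\to0$ and $\limsup_jr_x(Ep^j)\le-\Delta(x)$.
\end{lemma}

\begin{proof}
Replacing $A$ by $A-x$, we may assume that $x=0$. Let $\beta=\|y_0\|+\|z_0\|$ and $\Delta=\Delta(0)$, so that $\Delta\le Q_0(y_0,\varphi_0)\le\beta^2/2$. Fix an integer $R\ge3\beta+\Delta+1$. The lift $p^0$ of $(y_0,\varphi_0)$ belongs to $\cP_R$. For $p\in\cP_R$, formula~\eqref{e:lift} gives $c\ge\ps{y_0,w}-(R+\beta)\|\varphi_0\|$. Hence
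\[
r_0(Ep)=Ec+\tfrac12\|Eu\|^2+\tfrac12\|Ew\|^2
\]
is bounded below on $\cP_R$. It is therefore enough to prove that, for every $t>0$,
\[
m_t:=\inf_{p\in\cP_R}\big[r_0(Ep)+tV(p)\big]\le-\Delta .
\]
Suppose instead that $m_t>-\Delta$.

\emph{Step 1: global duality.} On $L^2(\mu;H)\times H$, apply Fenchel's theorem to
\begin{align*}
\theta(u,b)&=\inf\{Ec:(u,w,c)\in\cP_R,\ Ew=b\},\\
q(u,b)&=\tfrac12\|Eu\|^2+\tfrac12\|b\|^2+tE\|u-Eu\|^2 .
\end{align*}
Testing $q^*$ on constant $u$ shows that $q^*(-\varphi,-y)\ge\frac12\|E\varphi\|^2+\frac12\|y\|^2$. We obtain $\varphi\in L^2(\mu;H)$ and $y\in H$ such that, with $z=E\varphi$ and $\lambda_s(u,w,c)=\ps{\varphi(s),u}+\ps{y,w}-c$,
\[
\sup_{p\in\cP_R}\int\lambda_s(p(s))\,d\mu(s)+\tfrac12\|y\|^2+\tfrac12\|z\|^2\le-m_t<\Delta .
\]

\emph{Step 2: moving the supremum inside.} Let
\[
\ell(s)=\sup\{\lambda_s(u,w,c):(u,w,c)\in\widehat G(A(s)),\ \|u\|<R\}.
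\]
Then $\ell(s)\ge\lambda_s(p^0(s))$ a.e. Lift the countable dense family of points of $G(A(s))$ from Section~\ref{s:back}, and take rational convex combinations. This gives measurable maps $\pi_i$ such that $\{\pi_i(s)\}_i$ is dense in $\widehat G(A(s))$. In particular, $\ell$ is measurable.

Given $m$, maximize $\lambda_s$ among $p^0(s)$ and those $\pi_i(s)$, $i\le m$, which have norm at most $m$ and first component of norm less than $R$. Taking the first maximizer defines an element of $\cP_R$, and the maximum increases to $\ell(s)$ as $m\to\infty$. By monotone convergence, $\ell$ is integrable and
\begin{equation}\label{e:ell}
E\ell+\tfrac12\|y\|^2+\tfrac12\|z\|^2<\Delta .
\end{equation}
Since $E\ell\ge\ps{z,y_0}+\ps{y,z_0}-\ps{y_0,z_0}$, it follows that
\[
\|y+z_0\|^2+\|z+y_0\|^2\le2\Delta+\|y_0+z_0\|^2\le2\beta^2 .
\]
Thus $\|y\|\le3\beta$ and $\|z\|\le3\beta$.

\emph{Step 3: pointwise duality.} Consider the convex function
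\[
\theta_s(u)=\inf\{c-\ps{y,w}:(u,w,c)\in\widehat G(A(s))\}.
\]
For a.e.\ $s$, it is bounded below on the open ball of radius $R$ and finite at the point $y_0$ of this ball, so it is proper. By~\eqref{e:lift}, $\theta_s^*(\psi)=g_s(y,\psi)+\ps{y,\psi}$. Apply Fenchel's theorem to $\theta_s$ and to the function equal to $-\ps{\varphi(s),\cdot}$ on the ball and $+\infty$ elsewhere. It gives $\psi(s)\in H$ with
\begin{equation}\label{e:psi}
g_s(y,\psi(s))+\ps{y,\psi(s)}+R\|\psi(s)-\varphi(s)\|=\ell(s).
\end{equation}
The set of solutions $(s,\psi)$ is product measurable and $\mathscr G$ is complete. By the measurable selection theorem~\cite[Theorem~III.22]{CV}, $\psi$ can be chosen measurable.

\emph{Step 4: contradiction.} As $g_s\ge0$, equation~\eqref{e:psi} gives
\[
(R-\|y\|)\|\psi-\varphi\|\le\ell-\ps{y,\varphi}.
\]
By~\eqref{e:ell}, the right side has integral less than $\Delta$. Hence $e:=E\|\psi-\varphi\|\le1$, and $(y,\psi)$ is a test pair. Moreover $\frac12\|E\psi\|^2\le\frac12(\|z\|+e)^2\le\frac12\|z\|^2+Re$. Integrating~\eqref{e:psi} and using~\eqref{e:ell}, we find
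\[
Q_0(y,\psi)=E\ell-Re+\tfrac12\|y\|^2+\tfrac12\|E\psi\|^2<\Delta .
\]
This contradicts the definition of $\Delta$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th}}

Statement (i) is contained in Lemma~\ref{l:cv}.

\medskip\noindent\emph{Proof of (ii).} Fix $x\in H$ and let $(y,\varphi)\in\cD$. Lemma~\ref{l:E}(a), applied to the empirical law, gives
\begin{equation}\label{e:emp}
\ps{u-y,w-E_n\varphi}\ge-E_ng\qquad\text{for all }(u,w)\in G(\cE_n).
\end{equation}
If the $\cE_n$ are maximal, let $u_n=J_{\cE_n}(x)$. Lemma~\ref{l:cv} applies to the lifts of $(u_n,x-u_n)$, and $u_n\to J_\cE(x)$.

The operator $Y_n=\frac1n\sum_kA(\xi_k)_{\gamma_n}$ is monotone and continuous on $H$, hence maximal. For $v\in H$ and $w=A(s)_\gamma(v)$, we have $(v-\gamma w,w)\in G(A(s))$. Omitting $s$, the definition of the gap gives
\begin{equation}\label{e:yos}
\ps{v-y,w-\varphi}\ge-g+\gamma\|w-\varphi/2\|^2-\tfrac\gamma4\|\varphi\|^2 .
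\end{equation}
Since $\|\varphi\|^2$ need not be integrable, we modify $\varphi$. Put $\varphi^\gamma(s)=\varphi(s)$ if $\gamma\|\varphi(s)\|\le1$, and $\varphi^\gamma(s)=A(s)_\gamma(y)$ otherwise. In the second case, \eqref{e:yos} with $v=y$ gives
\[
\|\varphi^\gamma-\varphi\|\le\|\varphi\|+\sqrt{g/\gamma}\le\|\varphi\|+\sqrt{g\|\varphi\|}\le2\|\varphi\|+g .
\]
So $\|\varphi^\gamma-\varphi\|\le\tau_m$ when $\gamma\le1/m$, and $z_n:=E_n\varphi^{\gamma_n}$ converges to $E\varphi$. Using~\eqref{e:yos} in the first case and the monotonicity of $A(s)_\gamma$ in the second, we get for all $v$ and $m$
\[
\ps{v-y,Y_n(v)-z_n}\ge-E_ng-\gamma_nm^2-E_n\tau_m .
\]
Hence~\eqref{e:hyp} holds for the lifts of $(u_n,x-u_n)$ with $u_n=J_{Y_n}(x)$, and $u_n\to J_\cE(x)$. This step is an analogue of Garc\'ia's result~\cite{Gc} that the variational sum of two operators contains their extended sum.

\medskip\noindent\emph{Proof of (iii).} For each integer $R$, choose a countable subset of $\cP_R$ whose values $(Ep,V(p))$ are dense among all such values. Include the lift $p^0$ of $(y_0,\varphi_0)$ when $R\ge\|y_0\|$. Remove a null set so that each chosen $p=(u,w,c)\in\cP_R$ satisfies
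\[
E_np\to Ep,\qquad E_n\|u-E_nu\|^2\to V(p),
\]
as well as $p(\xi_k)\in\widehat G(A(\xi_k))$ and $\|u(\xi_k)\|\le R$ for all $k$. This null set does not depend on $x$.

Let $x\in H$. By density, the maps $p^j$ of Lemma~\ref{l:dual} can be taken among the chosen ones. Set $p_{n,k}=p^{j(n)}(\xi_k)$. If $j(n)\to\infty$ slowly enough, this array defines an approximate resolvent $(\bar u_n)$ at $x$, with
\[
\limsup_nr_x(\bar p_n)\le-\Delta(x).
\]

Now let $x\notin\dom J_\cE$, so that $\Delta(x)>0$. If $(\bar u_n)$ diverges, we are done. Otherwise let $u$ be its limit. Inequality~\eqref{e:bd} for $(y_0,\varphi_0)$ reads
\[
\tfrac12\|u+z_0-x\|^2\le\tfrac12\|y_0+z_0-x\|^2-\Delta(x),
\]
so $u\ne y_0$. For $0<t<1$, consider the array $(1-t)p_{n,k}+tp^0(\xi_k)$. It satisfies the first two conditions of Definition~\ref{d:app}. By convexity, the upper limit of its residual is at most
\[
-(1-t)\Delta(x)+\tfrac t2\|y_0+z_0-x\|^2,
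\]
which is negative for small $t$. We thus have a second approximate resolvent, with limit $(1-t)u+ty_0\ne u$. Using the first for even $n$ and the second for odd $n$ gives a divergent one. \qed

\section{Application to empirical risk minimization}\label{s:erm}

We first consider zeros. The corresponding statement in~\cite{Sal} concerns norm cluster points, and assumes that $\cA$ and the $\An$ are maximal.

\begin{corollary}\label{c:zero}
Assume that $\cE$ is maximal. Almost surely, for every sequence $x_n\in Z(\cE_n)$, and in particular for $x_n\in Z(\An)$, every weak limit of a subsequence of $(x_n)$ belongs to $Z(\cE)$.
\end{corollary}

\begin{proof}
Let $x_\star$ be such a limit. By~\eqref{e:emp}, $\ps{x_\star-y,-E\varphi}\ge-\delta(y,\varphi)$ for all $(y,\varphi)\in\cD$. By density, $\ps{x_\star-y,-z}\ge0$ for all $(y,z)\in G(\cE)$. Maximality gives $0\in\cE(x_\star)$.
\end{proof}

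Let $f$ and $F$ be as in Proposition~\ref{p:comp}. Let $h$ be a proper lower semicontinuous convex function on a separable Hilbert space $H'$. Let $L(s):H\to H'$ be bounded linear maps, with $s\mapsto L(s)x$ measurable for each $x$ and $E\|L\|<\infty$. Define $\Lambda x=E[Lx]$ and $\Lambda_nx=E_n[Lx]$, and let $\overline{f_n}=\frac1n\sum_kf(\xi_k,\cdot)$. The expected and empirical problems are
\[
\min_{x\in H}\ F(x)+h(\Lambda x),\qquad\qquad\min_{x\in H}\ \overline{f_n}(x)+h(\Lambda_nx).
\]
The primal--dual consistency result of~\cite{Sal} is stated in finite dimension, for losses that are integrable at every point. Here $f$ may take the value $+\infty$, so each observation may bring its own constraint, and no qualification condition is needed.

\begin{corollary}
Almost surely, if $(x_n,y_n)$ satisfies
\[
0\in\partial\overline{f_n}(x_n)+\Lambda_n^*y_n,\qquad0\in\partial h^*(y_n)-\Lambda_nx_n
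\]
for all $n$, then every weak limit $(x_\star,y_\star)$ of a subsequence satisfies
\[
0\in\partial F(x_\star)+\Lambda^*y_\star,\qquad0\in\partial h^*(y_\star)-\Lambda x_\star .
\]
In particular, $x_\star$ solves the expected problem.
\end{corollary}

\begin{proof}
On $H\times H'$, let $A(s)$ be the subdifferential of $f(s,x)+h^*(y)$ plus the skew map $T(s)(x,y)=(L(s)^*y,-L(s)x)$. It is a maximal sum of two random monotone operators, hence a random monotone operator~\cite[Theorem~2.4]{Att}. A subdifferential plus a bounded skew map is maximal. So Proposition~\ref{p:comp}, applied to $\mu$ and to the empirical law, shows that the two systems are $0\in\cE_n(x_n,y_n)$ and $0\in\cE(x_\star,y_\star)$, and that $\cE$ is maximal. Apply Corollary~\ref{c:zero}.
\end{proof}

\section{Conclusion}\label{s:ccl}

Replacing the Aumann mean by the extended mean gives a strong law that covers random constraints and has a converse. Exact resolvents can converge even when $\cE$ is not maximal. For i.i.d.\ samples in $\bR^d$, Proposition~\ref{p:fin} shows that the limit then has a lower-dimensional domain. Describing these degenerate limits remains an open question.

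\end{document}
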